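# A SHORT PROOF OF CONVERGENCE FOR SAFEGUARDED LEARNED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned optimizers can be fast on familiar data and diverge on unfamiliar data. A safeguard prevents this by rejecting learned updates with large fixed point residuals and applying an averaged operator instead. Heaton, Chen, Wang, and Yin proved that the resulting iterates approach the solution set. We give a short, self-contained proof of their theorem, with the same hypotheses and conclusions. The proof traces an iterate that is far from the solution set backward in time. It needs neither the Krasnosel'skiĭ-Mann theorem nor separate treatments of finitely and infinitely many accepted updates. It also shows that coercivity can be replaced by boundedness of the solution set, which covers underdetermined LASSO problems.

## 1 INTRODUCTION

When many similar convex problems must be solved, it can pay to train a solver on sample instances, as Gregor & LeCun (2010) did for sparse coding. Such learning to optimize (L2O) schemes need not converge on new instances. The safeguarded Krasnosel'skiĭ-Mann (SKM) method of Heaton et al. (2019; 2020) therefore tests each learned update and, if the test fails, takes a classical Krasnosel'skiĭ-Mann (KM) step. Their main theorem says that the distance from the iterates to the solution set tends to zero. Accepted and rejected updates may alternate in any pattern, and the existing analysis branches according to that pattern. This prompts the question:

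> *Can one elementary argument handle every pattern of accepted and rejected updates?*

It can. Late in the iteration, a point far from the solution set cannot pass the test. It must come from a KM step, so its predecessor was farther away by a definite amount. The same reasoning applies to the predecessor, and the accumulated distance limits how late a far iterate can occur.

**Related Works.** The original proof (Heaton et al., 2019, Appendix A.2) invokes the KM theorem when finitely many updates are accepted. Otherwise, it bounds the iterates by induction, extracts a cluster point that is a fixed point, and combines a compactness argument with a second induction. The revision (Heaton et al., 2020) retains this approach.[^1]

The shortest related argument we know is due to Giselsson et al. (2016, Section 5), who show that residuals vanish under a similar test. If infinitely many candidates are accepted, they use the fact that KM steps never increase the residual. If finitely many are accepted, they use convergence of the plain iteration. Bian & Li (2026, Theorem 2.15) treat nonmonotone Anderson acceleration through the same two cases. Adapted to SKM and followed by a compactness argument, this *residual route* already shortens the original proof, so we compare against it too.

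Other analyses need hypotheses that SKM does not supply. These include bounds on the lengths of accepted steps (Themelis & Patrinos, 2019), summable perturbations (Martin & Belgioioso, 2026), and a test on the values of a strongly convex objective (Prémont-Schwarz et al., 2022).

Our ingredients are classical. The descent inequality for averaged operators is in Bauschke & Combettes (2017, Prop. 4.35). Lower bounds on the residual away from the fixed point set are studied as regularity conditions by Bauschke et al. (2015) and Kohlenbach et al. (2019). Both ingredients also occur in the original proof. Using a uniform decrease outside a neighborhood is the standard Lyapunov argument for ultimate boundedness (e.g., see Khalil, 2002).

**Our Contribution.** We show that these ingredients prove the whole theorem in one pass, so the other parts of both earlier routes can be dropped. The only result the proof takes as known is the compactness of closed bounded sets in finite dimensions, with its usual consequences.

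**Outline.** Section 2 fixes notation, and Section 3 states the method and results. Section 4 gives two examples, Section 5 compares the proofs, and Section 6 concludes. Complete proofs are in the Appendix.

[^1]: There is also a conference version (Heaton et al., 2023). We recall that it changes the method by adding a step-length term to the test. We have not checked its proof, and our comparison concerns the two earlier texts.

## 2 FIXED POINT METHODS

Throughout, $\mathcal H$ is a real Hilbert space of finite dimension, and $T:\mathcal H\to\mathcal H$ is *averaged*. This means that

$$T=(1-\alpha)\,\mathrm{Id}+\alpha Q \tag{1}$$

for some $\alpha\in(0,1)$ and some *nonexpansive* (1-Lipschitz) operator $Q$. In applications, $T$ is one step of a convex optimization algorithm, and its fixed points encode the solutions. We write

$$S:=\mathrm{Id}-T,\qquad F:=\mathrm{Fix}(T)=\{x:S(x)=0\},\qquad d(x):=\inf_{z\in F}\|x-z\|,\qquad c:=\frac{1-\alpha}{\alpha}.$$

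The number $\|S(x)\|$ is the *residual* of $x$. Since $S$ is continuous, $F$ is closed.

## 3 SAFEGUARDED KM METHOD

The method, assumptions, and theorem below are those of Heaton et al. (2019, Section 3). The learned operator $T_{L2O}(\cdot\,;\zeta):\mathcal H\to\mathcal H$ is arbitrary, and the parameters $\zeta^k$ and $\mu_k$ may depend on the history of the iteration.

---

**Method 1** SKM

---

Given $x^1\in\mathcal H$ and $\delta\in(0,1)$, repeat for $k=1,2,\ldots$:

1. Select $\zeta^k$ and $\mu_k>0$, and form $y^k=T_{L2O}(x^k;\zeta^k)$.
2. If $\|S(y^k)\|\le(1-\delta)\mu_k$, call step $k$ *accepted* and set $x^{k+1}=y^k$.
3. Otherwise, set $x^{k+1}=T(x^k)$.

---

*Assumption* 1. The averaged operator $T$ has a fixed point. ◇

*Assumption* 2. The residual is coercive: $\|S(x)\|\to\infty$ as $\|x\|\to\infty$. ◇

*Assumption* 3. If infinitely many steps are accepted, then $\mu_k\to0$. ◇

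*Remark* 3.1. Heaton et al. (2019) write "nonexpansive" in Assumption 1, having made averagedness a standing hypothesis earlier in their Section 3. That hypothesis is needed. For $T=-\mathrm{Id}$ on $\mathbb R$, with $x^1=1$, $y^k=x^k$, and $\mu_k=1$, no step is accepted and the iterates alternate between $1$ and $-1$.

**Theorem 3.1** (Heaton et al.). *Under Assumptions 1 to 3, every SKM sequence satisfies*

$$\lim_{k\to\infty}d(x^k)=0. \tag{2}$$

*If the sequence has only one cluster point, then it converges to an element of $F$.*

The proof, given in the Appendix, derives two estimates and combines them. The first is the descent inequality

$$d(T(x))^2\le d(x)^2-c\|S(x)\|^2,\quad\text{for all }x\in\mathcal H. \tag{D}$$

The second says that for each $\varepsilon>0$ there is $\eta>0$ with

$$d(x)\ge\varepsilon\ \Longrightarrow\ \|S(x)\|\ge\eta. \tag{R}$$

Coercivity serves only to give (R) and to bound $F$. This leads to the following extension, also proved in the Appendix.

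**Corollary 3.1.** *Theorem 3.1 remains true when Assumption 2 is replaced by boundedness of $F$.*

*Remark* 3.2. Heaton et al. (2020, Remark 3.2) already state that $\liminf_{\|x\|\to\infty}\|S(x)\|>0$ suffices. That boundedness of $F$ implies this condition belongs to the classical theory of local boundedness of monotone operators (cf. Rockafellar, 1969). We include a direct argument.

## 4 EXAMPLES

The first example shows the use of Corollary 3.1. The second shows that our argument does not rely on the monotonicity behind the residual route.

*Example* 4.1 (LASSO). Let $f(x)=\frac12\|Ax-b\|^2+\tau\|x\|_1$ on $\mathbb R^n$, with $A\neq0$ and $\tau>0$. Put $L=\|A^TA\|$. The proximal gradient operator $T$ soft-thresholds $x-A^T(Ax-b)/L$ at level $\tau/L$. It is averaged, and its fixed points are the minimizers of $f$. Thresholding moves each coordinate by at most $\tau/L$, so

$$\|S(x)\|\le\frac{\|A^Tb\|+\tau\sqrt n}{L},\quad\text{for all }x\in\ker A.$$

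Thus Assumption 2 fails whenever $\ker A\ne\{0\}$, as in the $250\times500$ LASSO experiment of Heaton et al. (2019). However, $f$ is continuous and $f\ge\tau\|\cdot\|_1$, so $F$ is nonempty and bounded. Corollary 3.1 therefore applies. △

*Example* 4.2 (Increasing residuals). Let $\lambda:\mathbb R\to[\frac14,1]$ be continuous, with $\lambda(4)=\frac14$ and $\lambda(3)=1$. In place of an averaged operator, take $T(x)=(1-\lambda(x))x$. The step $T(4)=3$ raises the residual from $1$ to $3$, so the residual route does not apply. Yet $F=\{0\}$, the residual is continuous and coercive, and (D) holds with $c=1$ because $(1-\lambda)^2\le1-\lambda^2$. Our proof uses averagedness only for (D) and continuity, so it still gives $x^k\to0$ under Assumption 3. △

## 5 DISCUSSION

Table 1 lists the components of the three arguments. Ours uses a proper subset of the components of either earlier route. It is essentially the argument one would write for the plain KM iteration under Assumption 2. The learned updates add only the observation that late accepted iterates lie near $F$.

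Table 1: Components used to prove the limit (2).

| Component | Original proof | Residual route | This paper |
|---|:-:|:-:|:-:|
| Descent inequality for $T$ | yes | yes | yes |
| Compactness argument for (R) | yes | yes | yes |
| Separate arguments for finitely and infinitely many accepted steps | yes | yes | no |
| Separate convergence result for the plain KM iteration | yes | yes | no |
| Monotonicity of the residual under $T$ | no | yes | no |
| Preliminary bound on the iterates | yes | no | no |
| Extraction of a cluster point of the iterates | yes | no | no |

Condition (R) is also necessary if (2) is to hold for every run satisfying Assumption 3. Suppose it fails for some $\varepsilon$. Choose points $\zeta^k$ with $d(\zeta^k)\ge\varepsilon$ and $\|S(\zeta^k)\|\le(1-\delta)/k$, and set $T_{L2O}(x;\zeta)=\zeta$ and $\mu_k=1/k$. Then every step is accepted and Assumption 3 holds, but (2) fails.

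## 6 CONCLUSION

Convergence of the SKM method follows from one descent inequality and one lower bound on the residual. Tracing a far iterate backward treats all acceptance patterns together. The same proof covers every averaged operator on a finite dimensional Hilbert space whose fixed point set is nonempty and bounded.

## A APPENDIX

### A.1 PROOFS

Each statement is repeated before its proof.

**Theorem 3.1.** Under Assumptions 1 to 3, every SKM sequence satisfies $d(x^k)\to0$. If the sequence has only one cluster point, then it converges to an element of $F$.

*Proof.* We verify (D) (Step 1) and (R) (Step 2), and then trace a far iterate backward (Step 3).

**Step 1:** Let $x\in\mathcal H$ and $z\in F$. By (1), $Q(z)=z$ and $S(x)=\alpha(x-Q(x))$. Since $Q$ is nonexpansive,

$$\begin{aligned}\|T(x)-z\|^2&=(1-\alpha)\|x-z\|^2+\alpha\|Q(x)-z\|^2-\alpha(1-\alpha)\|x-Q(x)\|^2\\&\le\|x-z\|^2-c\|S(x)\|^2.\end{aligned}$$

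Taking the infimum over $z\in F$ gives (D).

**Step 2:** Fix $\varepsilon>0$, and call $x$ *far* if $d(x)\ge\varepsilon$. The far points form a closed set on which $\|S\|$ is continuous, positive, and coercive. By the extreme value theorem, there is $\eta>0$ such that $\|S(x)\|\ge\eta$ for every far $x$.

**Step 3:** By Assumption 3, only finitely many accepted steps have $\mu_k>\eta$. Choose $N\ge1$ larger than all their indices.

Suppose $k\ge N$ and $x^{k+1}$ is far. Step $k$ was not accepted, since that would give $\|S(x^{k+1})\|<\mu_k\le\eta$. Hence $x^{k+1}=T(x^k)$. By (D), $x^k$ is also far, so $\|S(x^k)\|\ge\eta$ and

$$d(x^k)^2\ge d(x^{k+1})^2+c\eta^2.$$

Because $x^k$ is far, this reasoning repeats down to index $N$ and yields

$$d(x^N)^2\ge(k+1-N)\,c\eta^2.$$

This bounds $k$. Thus, for each $\varepsilon>0$, only finitely many iterates are far, which means $d(x^k)\to0$.

Finally, $F$ is bounded by Assumption 2, so $d(x^k)\to0$ makes $\{x^k\}$ bounded. A bounded sequence in $\mathcal H$ with only one cluster point converges to it. The limit is at distance zero from the closed set $F$, and so belongs to $F$. □

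**Corollary 3.1.** Theorem 3.1 remains true when Assumption 2 is replaced by boundedness of $F$.

*Proof.* Only Step 2 needs a new justification. Fix $\varepsilon>0$ and $z\in F$, and set $\rho:=\varepsilon+\sup_{w\in F}\|w-z\|$. The far points in the closed ball of radius $\rho$ about $z$ form a compact set, which contains the boundary sphere. On this set, $\|S\|\ge m$ for some $m>0$.

Now let $\|x-z\|>\rho$, and let $u$ be the point where the segment from $z$ to $x$ meets the sphere. Since $T$ is nonexpansive,

$$\langle S(x)-S(u),x-u\rangle\ge0\qquad\text{and}\qquad 2\langle S(u),u-z\rangle\ge\|S(u)\|^2.$$

The first inequality follows from Cauchy-Schwarz, and the second from expanding $\|u-z-S(u)\|^2\le\|u-z\|^2$. As $x-u$ is a positive multiple of $u-z$,

$$\rho\|S(x)\|\ge\langle S(x),u-z\rangle\ge\langle S(u),u-z\rangle\ge m^2/2.$$

Hence (R) holds with $\eta=\min\{m,\ m^2/(2\rho)\}$. □
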